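# EXACT ERRORS IN PARTICLE FILTERING WITH AN INCORRECT MODEL, AND TWO CRITICAL RATES OF CHANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vaswani bounded the modeling error and the particle filtering (PF) error caused by a wrong transition kernel, assuming mixing and a small model error. We compute the errors themselves, in the limit where the model error per step is large and the logarithm of the number of particles $N$ is of the same order.

For nonlinear small-noise systems on a fixed horizon, the PF becomes a beam search. This gives the limits of both errors whenever the optimal end states are unique.

For a scalar Gaussian random walk with an unmodeled, possibly time-varying drift, we obtain an explicit formula that holds uniformly in time. Here the drift divided by $\sqrt{2\log N}$ must stay in a compact subset of $(0,1)$. For a constant drift, let $D$ be the Kullback–Leibler divergence per step, let $K$ be the steady Kalman gain, and keep $D/\log N$ fixed. The PF error is negligible against the modeling error if $\log N\ge D/K$, comparable to it if $D<\log N<D/K$, and unbounded in time if $\log N<D$.

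## 1. INTRODUCTION

A particle filter that uses the wrong system model makes two errors. The *modeling error* separates the correct posterior from the exact posterior of the wrong model. The *PF error* separates the latter from its particle approximation. Vaswani [1] bounded both by increasing functions of the model error per time step. Her bound on the PF error has a pole, which suggests that a PF can follow slow changes only. An upper bound cannot show whether the error really blows up, or where.

We answer this question by finding the limits of the errors. For a drifting Gaussian random walk there are two critical rates. At the first, the particles separate from the filter that they approximate, although they still track the state. At the second they lose the state. The error, suitably scaled, does not diverge as the second rate is approached: it tends to a finite value and then jumps to infinity.

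**Related Work:** The bounds of [1] rest on those of Le Gland and Oudjane [2]. Later work has relaxed the mixing assumption. Douc, Moulines and Olsson [3] prove tightness of the asymptotic variance for stationary misspecified data. González et al. [4] bound the modeling error linearly in the one-step discrepancy, under a contraction condition. Del Moral and Gerber [5] bound both errors over long horizons, for models that include random walks whose observations have bounded increments. Golowich et al. [6] bound the sampling error through tails of density ratios. For one importance sampling step, Chatterjee and Diaconis [7] show that the critical $\log N$ is a Kullback–Leibler divergence. To our knowledge, the limiting PF error has not previously been found as a function of the model error.

Several of our ideas come from elsewhere. Small-noise limits of exact filters are classical [8]. Modeling a finite population by a cutoff at density $1/N$ is the idea used by Brunet and Derrida [9]. Champagnat et al. [10] derive Hamilton–Jacobi equations with such a cutoff rigorously from individual-based population models. Hall et al. [11] apply a deterministic cutoff approximation to a population in a changing environment, the biological counterpart of our drift problem, and note that their stochastic model remains to be analyzed. Our comparison lemma adapts the likelihood ratio order [12].

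**System Model:** The state $X_k\in E$ starts at a known point $x_0$ and has transition kernel $Q_k^b$. The filter assumes the kernel $Q_k^a$. The observations are $Y_k=h_k(X_k)+w_k$, with i.i.d. noise and correctly specified likelihood $\psi_k(x)$.

**Particle Filtering Algorithm:** We study the bootstrap filter [13] with multinomial resampling. Put $\pi_0^N=\delta_{x_0}$. At time $k$, draw $x_k^1,\dots,x_k^N$ independently from $Q_k^a\pi_{k-1}^N$, and set
$$\pi_k^N=\frac{\sum_i\psi_k(x_k^i)\,\delta_{x_k^i}}{\sum_i\psi_k(x_k^i)},\qquad OL_k^N=-\log\frac1N\sum_i\psi_k(x_k^i).$$

**Notation:** We write $(\mu,\phi)=\int\phi\,d\mu$. The correct posterior is $\pi_t^b$, and the exact posterior computed with $Q^a$ is $\pi_t^{b,a}$. The total error is $e_t^N=|(\pi_t^b-\pi_t^N,\phi)|$. The expectation $\mathbb E$ is over both data and particles. Measures *concentrate* on a set if, for each $\delta>0$, their mass at distance more than $\delta$ from it tends to zero. Constants $c,C>0$ may change from line to line.

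**Organization of the Paper:** Section 2 recalls the earlier bound and states our two theorems. Section 3 applies them to change detection. Section 4 concludes, and Section 5 contains the proofs.

## 2. COMPUTING THE APPROXIMATION ERRORS

Put $D_{Q,k}=\sup_x\int\psi_k(x')\,|Q_k^b-Q_k^a|(x,dx')$ and $A_k=(Q_k^b\pi_{k-1}^{b,a},\psi_k)$. In [2], the modeling error is bounded by a weighted sum of local errors $\delta_k$, and the PF error by a weighted sum of terms $\rho_k/\sqrt N$. The result we improve is the following. It is not used in our proofs.

**Theorem 1** *(from Theorem 3 of [1]). Suppose that the unnormalized filter kernels are mixing, with constant $\eta_k$ for the incorrect one, and that $D_{Q,k}<A_k$. Then*
$$\delta_k\le\frac{2D_{Q,k}}{A_k},\qquad \rho_k\le\frac{\sup\psi_k}{\eta_k^2\,(A_k-D_{Q,k})}.$$

We first replace these bounds by limits, for the following class of systems.

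**Assumption A.** The space $E$ is $\mathbb R^d$ or a compact box with nonempty interior. For $*=a,b$,
$$Q_k^*(x,dx')\propto e^{-q_k^*(x,x')/\epsilon^2}dx',$$
and $w_k$ has density proportional to $e^{-g(w)/\epsilon^2}$. The functions $q_k^*,g,h_k$ are continuous and satisfy:

- $\min_{x'}q_k^*(x,x')=0$, and $q_k^b(x,\cdot)$ has a single zero;
- $g\ge0$, and $g$ vanishes exactly at $0$;
- $g(w)\ge c|w|-C$ and $q_k^*(x,x')\ge c|x'|-C$, with constants locally uniform in $x$.

On a box these models are mixing. On $\mathbb R^d$ they need not be. The two kernels are not required to be close.

Let $x_k^b$ be the noise-free true trajectory, defined by $x_0^b=x_0$ and $q_k^b(x_{k-1}^b,x_k^b)=0$. Put
$$q_k=q_k^a,\qquad \ell_k(x)=g\big(h_k(x_k^b)-h_k(x)\big),\qquad d_k=q_k(x_{k-1}^b,x_k^b).$$
The number $d_k$ measures the model error at step $k$. For Gaussian kernels that differ by a shift, $d_k/\epsilon^2$ is their Kullback–Leibler divergence.

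**Definition 1** *A **beam of width $r$** started at a function $J_1$ consists of compact sets $G_k$ and functions $J_k,I_k$ such that*
$$\{J_k<r\}\subset G_k\subset\{J_k\le r\},\qquad \kappa_k=\min_{G_k}(J_k+\ell_k),$$
$$I_k=J_k+\ell_k-\kappa_k\ \text{ on }G_k,\qquad J_{k+1}(x)=\min_{z\in G_k}\big[I_k(z)+q_{k+1}(z,x)\big].\tag{1}$$
*Its **modes** at time $k$ are the zeros of $I_k$.*

The beam is unique if each $\{J_k<r\}$ is dense in $\{J_k\le r\}$. This holds, for example, when $J_1$ is convex with minimum $0$, the $q_k$ are jointly convex, and the $\ell_k$ are convex.

**Definition 2** *$M_t^r$ is the set of modes at time $t$ of all beams of width $r$ started at $q_1(x_0,\cdot)$. $M_t^\infty$ is the set of end points $x_t$ of the paths that minimize*
$$S_t=\sum_{k\le t}\big[q_k(x_{k-1},x_k)+\ell_k(x_k)\big].$$

**Theorem 2** *Under Assumption A, fix $t$ and let $\epsilon\to0$ with $\epsilon^2\log N\to r\in(0,\infty)$. All limits below are in probability.*

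*(a) The measures $\pi_t^b$, $\pi_t^{b,a}$ and $\pi_t^N$ concentrate on $\{x_t^b\}$, $M_t^\infty$ and $M_t^r$ respectively. In particular, if $M_t^\infty=\{x_t^\infty\}$, $M_t^r=\{x_t^r\}$ and $\phi$ is bounded and continuous, then*
$$(\pi_t^b-\pi_t^{b,a},\phi)\to\phi(x_t^b)-\phi(x_t^\infty),\qquad(\pi_t^{b,a}-\pi_t^N,\phi)\to\phi(x_t^\infty)-\phi(x_t^r).$$

*(b) If the beam is unique, then $\epsilon^2OL_t^N\to\kappa_t$.*

*(c) If $r>d_1+\dots+d_t$, then $M_t^r=M_t^\infty$. This fails for some models if the sum is multiplied by any constant less than one.*

### 2.1. Errors as a Function of the Model Error, Uniformly in Time

Theorem 2 fixes the horizon. We remove this restriction for the scalar system
$$X_k=X_{k-1}+\beta_kL+\xi_k,\qquad Y_k=X_k+w_k,\qquad X_0=0,\qquad L=\sqrt{2\log N}.\tag{2}$$
The noises $\xi_k\sim\mathcal N(0,1)$ and $w_k\sim\mathcal N(0,\tau^2)$ are independent, and $\tau>0$ is fixed. The filter assumes that all rates $\beta_k$ are zero.

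This system is not mixing. Moreover, taking $x=Y_k-\beta_kL$ in the definition of $D_{Q,k}$ gives
$$D_{Q,k}\ge\big(1-e^{-\beta_k^2L^2/(2+2\tau^2)}\big)A_k.$$
For a fixed positive rate, the bound on $\delta_k$ in Theorem 1 is therefore asymptotically no better than the trivial bound $2$.

The Kalman gains and variances are given by $P_0=0$, $\gamma_0=1$ and
$$K_j=\frac{P_{j-1}+1}{P_{j-1}+1+\tau^2},\qquad P_j=(1-K_j)(P_{j-1}+1)=\tau^2K_j,\qquad\gamma_j=(1-K_j)\gamma_{j-1}.$$
The limits $K$ of $K_j$ and $P$ of $P_j$ satisfy $P+1=1/K$ and $\tau^2=P/K$.

**Definition 3** *Put $u_0=\lambda_{0,0}=0$. For $k\ge1$ and $p\ge0$, define*
$$\begin{aligned}
V_k(p)&=\max_{0\le i<k}\big[\lambda_{i,k-1}+\beta_k-(P_{k-1-i}+1)p\big],\\
\lambda_{k,k}=u_k&=\max_{s>0}\ \frac1s\Big(\int_0^sV_k(p)\,dp-\frac12\Big),\\
\lambda_{i,k}&=(1-K_{k-i})(\lambda_{i,k-1}+\beta_k)\qquad(i<k).
\end{aligned}$$
*The **lag function** is $m_t=\max_{0\le i\le t}\lambda_{i,t}$.*

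In units of $L$, $u_i$ is the lag of the leading edge of the beam at time $i$. The number $\lambda_{i,t}$ is the lag of a Kalman filter restarted at that edge. Our main result says that the PF lags by the largest of these numbers.

**Theorem 3** *Fix $0<\beta_-\le\beta_+<1$. In (2), suppose that $\beta_k=0$ for $k\le t_c$ and $\beta_-\le\beta_k\le\beta_+$ for $k>t_c$. Then*
$$\mathbb E\int\Big|\frac{X_t-x}{L}-m_t\Big|\,\pi_t^N(dx)\longrightarrow0\tag{3}$$
*as $N\to\infty$ and $t-t_c\to\infty$ at arbitrary relative speeds, uniformly in $t_c$ and in the rates. If $t_c=0$, then (3) holds as $N\to\infty$ uniformly over all $t\ge1$.*

*The same holds for $\pi_t^{b,a}$ with $\lambda_{0,t}$ in place of $m_t$, and for $\pi_t^b$ with $0$. The function $m_t$ is nondecreasing and convex in $(\beta_1,\dots,\beta_t)$, and $\lambda_{0,t}\le m_t\le\tau^2\beta_+$.*

Thus, up to $o(L)$, the posterior mean has modeling error $L\lambda_{0,t}$, PF error $L(m_t-\lambda_{0,t})$ and total error $Lm_t$. Monotonicity and convexity, which [1] asserts for an upper bound, hold here for the limiting total error itself.

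## 3. THE CHANGE DETECTION PROBLEM

Let the system (2) change at a constant rate $\beta>0$, with $t_c=0$. The divergence between the two kernels is $D=\beta^2L^2/2$, so $\beta^2=D/\log N$. Define
$$\Theta(u)=\int_{-\infty}^{\beta}\Big(\sup_{j\ge0}\big[(P_j+1)v-(1-\gamma_j)u\big]\Big)^+dv.$$

**Corollary 3** *If $\beta<1$, then $\Theta(u)=1/2$ has a unique root $u$, and*
$$\lim_{t\to\infty}m_t=F(\beta):=\beta P+\sup_{j\ge0}\gamma_j\big[u-\beta P(1-K)^j\big].\tag{4}$$
*The first term is the limiting modeling error and the second is the limiting PF error, both in units of $L$. There are three regimes.*

*(i) If $\beta\le\sqrt K$, the second term is zero.*

*(ii) If $\sqrt K<\beta<1$, it is strictly positive. As $\beta\uparrow1$, $F(\beta)\to P/K$.*

*(iii) If $\beta>1$, then $\mathbb E\big[X_t-\int x\,\pi_t^N(dx)\big]\ge(\beta-1)Lt$ for all $N\ge2$ and all $t$.*

Just before the PF loses the state, its total error is therefore $1/K$ times the modeling error. For noisy observations $K$ is small, and the two critical particle numbers $e^D$ and $e^{D/K}$ are far apart.

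The statistic used in [1] for slow changes is $ELL=(\pi_t,-\log p_t^0)$, where $p_t^0$ is the prior density of the unchanged state. Here $-\log p_t^0(x)=x^2/(2t)+\frac12\log(2\pi t)$. For this unbounded test function and $\beta<1$, we show in the Appendix that
$$\frac{e_t^N}{\log N}\longrightarrow2\beta F(\beta)\quad\text{in probability, as }N,t\to\infty.\tag{5}$$

### 3.1. Choosing the System Noise of the PF

It is suggested in [1] that the PF should use an inflated system noise. We can quantify the gain. Suppose that the PF uses variance $\sigma^2$ and the true drift is $b$.

Dividing the state by $\sigma$ gives (2) with $b/\sigma$ and $\tau/\sigma$, except for the variance of the true noise $\xi_k$. That variance affects only constants in the proof of (3). The two critical values of $\log N$ thus become
$$\frac{b^2}{2\sigma^2}\quad\text{and}\quad\frac{b^2}{2\sigma^2K_\sigma},\qquad\text{where }\ \frac{K_\sigma^2}{1-K_\sigma}=\frac{\sigma^2}{\tau^2}.$$
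Both decrease as $\sigma$ increases.

## 4. CONCLUSION

We have replaced upper bounds on the errors of a misspecified PF by their limits. This was done for nonlinear small-noise systems on a fixed horizon, and uniformly in time for the scalar Gaussian random walk. Unlike Theorem 1, the results are asymptotic, and we give no rate of convergence. We have not treated the critical rate $\beta=1$, or time-uniform limits for vector states or for drifts that change sign.

## 5. APPENDIX

We begin with a lemma that allows an arbitrary initial cloud, as Theorem 3 will require.

**Lemma 1** *Fix $t$ and a compact set $B_0\subset E$. Let $\epsilon\to0$ along a sequence, with $\epsilon^2\log N\to r\in(0,\infty)$. Start the PF from any law on $B_0$, which may depend on $\epsilon$. Use nonrandom transition densities $e^{-q_k^\epsilon/\epsilon^2}$ and likelihoods $e^{-\ell_k^\epsilon/\epsilon^2}$. Suppose that $q_k^\epsilon$ and $\ell_k^\epsilon$ converge locally uniformly to continuous $q_k$ and $\ell_k$, and that $q_k^\epsilon$ obeys the growth condition of Assumption A uniformly in $\epsilon$. Let $e^{-J_k^\epsilon/\epsilon^2}$ be the density from which generation $k$ is drawn.*

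*Then there are events $\Omega_\epsilon$ of probability tending to one with the following property. Every sequence of outcomes in $\Omega_\epsilon$ has a subsequence, and an associated beam of width $r$, such that for $k\le t$:*

- *$J_k^\epsilon\to J_k$ locally uniformly, and $\min J_k=0$;*
- *$\epsilon^2OL_k^N\to\kappa_k$;*
- *$\pi_k^N$ concentrates on the modes at time $k$.*

**Proof:** If $\pi_{k-1}^N$ is supported in a compact set $B_{k-1}$, then $J_k^\epsilon(x)\ge c|x|-C$ and
$$|J_k^\epsilon(x)-J_k^\epsilon(x')|\le\sup_{z\in B_{k-1}}|q_k^\epsilon(z,x)-q_k^\epsilon(z,x')|.\tag{6}$$
The functions $J_k^\epsilon$ are also locally bounded, uniformly in $\epsilon$. Inductively choose a box $B_k\subset E$ containing $E\cap\{c|x|-C\le r+1\}$. By a union bound, all $N$ particles fall in $B_k$ with probability tending to one.

Split $B_k$ into $O(\epsilon^{-d})$ congruent cells of diameter at most $\epsilon$. Let $n_A$ be the number of particles in the cell $A$, and $\bar n_A$ its mean given the past. By (6), uniformly over cells $A$ and points $x\in A$,
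$$\bar n_A=\exp\{(r-J_k^\epsilon(x)+o(1))/\epsilon^2\}.$$
Let $\Omega_\epsilon$ be the event that, for all $k\le t$, the particles lie in $B_k$ and every cell satisfies
$$n_A\le e^{1/\epsilon}\bar n_A,\qquad\text{and}\qquad n_A\ge\bar n_A/2\ \text{ if }\ \bar n_A\ge e^{1/\epsilon}.\tag{7}$$
By the Markov and Chebyshev inequalities, a cell violates (7) with probability at most $5e^{-1/\epsilon}$. Hence $\Pr(\Omega_\epsilon)\to1$.

Take outcomes in $\Omega_\epsilon$. By (6) and the Arzelà–Ascoli theorem, $J_k^\epsilon\to J_k$ locally uniformly along a subsequence. Since $e^{-J_k^\epsilon/\epsilon^2}$ integrates to one, $\min J_k=0$. Along a further subsequence, the set of particles at time $k$ converges in Hausdorff distance to a compact set $G_k$.

By (7), an occupied cell has $\bar n_A\ge e^{-1/\epsilon}$, and a cell with $\bar n_A\ge e^{1/\epsilon}$ is occupied. Therefore $\{J_k<r\}\subset G_k\subset\{J_k\le r\}$.

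Let $f^\epsilon\to f$ locally uniformly, with $f$ continuous. We claim that
$$-\epsilon^2\log\frac1N\sum_ie^{-f^\epsilon(x_k^i)/\epsilon^2}\longrightarrow\min_{G_k}(J_k+f).\tag{8}$$
Summing the first inequality of (7) over the polynomially many occupied cells bounds the sum from above as required.

For the lower bound on the sum, let $z$ attain the minimum. If $J_k(z)<r$, apply the second inequality of (7) to the cell of $z$. If $J_k(z)=r$, keep one particle that converges to $z$; its factor $1/N$ equals $e^{-(r+o(1))/\epsilon^2}$. This proves (8).

Taking $f=\ell_k$ gives the limit of $\epsilon^2OL_k^N$. Taking $f=\ell_k+q_{k+1}(\cdot,x)$ gives (1). Finally, restrict the upper bound to the particles in a closed set that contains no mode. Their total normalized weight is exponentially small. ∎

**Proof of Theorem 2:** By continuity and the growth conditions, the normalizing constants in Assumption A are $e^{o(1/\epsilon^2)}$, locally uniformly in $x$. By induction, $X_k\to x_k^b$ and $Y_k\to h_k(x_k^b)$ in probability. Since $\mathbb E\pi_t^b$ is the law of $X_t$, the measure $\pi_t^b$ concentrates at $x_t^b$.

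For the other limits it suffices to treat deterministic data converging to $(h_k(x_k^b))_{k\le t}$. Lemma 1 then applies with $J_1=q_1(x_0,\cdot)$. If a claim about $\pi_t^N$ or $OL_t^N$ failed, we could choose outcomes in $\Omega_\epsilon$ that violate it by a fixed amount, contrary to the lemma.

For $\pi_t^{b,a}$ we use Laplace's method. For each $M$, the growth condition gives a compact set of paths whose complement has prior probability at most $e^{-M/\epsilon^2}$. The likelihood is at most $e^{o(1/\epsilon^2)}$. On compact sets, prior density times likelihood is $e^{-(S_t+o(1))/\epsilon^2}$. So the posterior on paths concentrates on the minimizers of $S_t$. This proves (a) and (b).

For (c), recursion (1) shows that $I_k(x)+\kappa_1+\dots+\kappa_k$ is the least value of $S_k$ over paths through $G_1,\dots,G_k$ that end at $x$. All costs and all $\kappa_j$ are nonnegative. The true trajectory costs $\sum d_k$. Along any minimizer of $S_t$ we thus get, by induction,
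$$J_k(x_k)\le\min S_t\le\sum_{j\le t}d_j<r,\qquad\text{so }x_k\in G_k.$$
No minimizer is removed, and hence $M_t^r=M_t^\infty$.

For sharpness take $t=1$, $x_0=0$, $q_1=\frac12(x'-x)^2$, $x_1^b=1$ and $\ell_1(x)=(x-1)^2/(2\tau^2)$. Then $d_1=\frac12$, $x_1^\infty=1/(1+\tau^2)$ and $x_1^r\le\sqrt{2r}$. For any $r<d_1$, these points differ when $\tau$ is small. ∎

**Proof of Theorem 3:** We first show that the cloud stays within $O(L)$ of the state. We then show that convex beams forget their start, and that every relevant beam is trapped between two convex ones. Lemma 1, applied on a window of fixed length, completes the proof.

*Step 1: The cloud stays near the state.* Put $\Delta_k=\min_i|x_k^i-Y_k|$, with $Y_0=\Delta_0=0$. Comparing each weight with that of the nearest particle gives
$$\pi_k^N\{|x-Y_k|\ge\Delta_k+s\}\le Ne^{-(2s\Delta_k+s^2)/(2\tau^2)}.\tag{9}$$
For $s\ge2\tau L$ the right side is at most $e^{-3s^2/(8\tau^2)}$. Hence, for large $N$,
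$$(\pi_k^N,e^{|x-Y_k|})\le e^{\Delta_k+3\tau L}.\tag{10}$$

**Lemma 2** *If $0\le\beta_k\le\beta_+<1$ for all $k$, then for large $N$, uniformly in $t$ and in the rates,*
$$\mathbb Ee^{\Delta_t}\le e^{CL},\qquad\mathbb E(\pi_t^N,e^{|x-X_t|/L})\le C.$$

**Proof:** Put $\delta=(1-\beta_+)/4$ and $\Delta'=\min_i|x_{k+1}^i-Y_k|$. Condition on the data and on the particles up to time $k$. By (10), the conditional mean of $e^{|x_{k+1}^1-Y_k|}$ is at most $4e^{\Delta_k+3\tau L}$. If $\Delta_k<(1+\tau^2/\delta)L$, this bounds the conditional mean of $e^{\Delta'}$ by $e^{CL}$.

Otherwise, (9) shows that at least half the weight lies within $\Delta_k+\delta L$ of $Y_k$. Each new particle independently picks such a parent, and moves toward $Y_k$ by an amount in $[(1-\delta)L-1,(1-\delta)L]$, with probability at least $cN^{-(1-\delta)^2}\ge cN^{\delta-1}$. It cannot overshoot, since $\Delta_k\ge L$.

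The probability that none of the particles $2,\dots,N$ does this is at most $e^{-cN^\delta}$. In that case we bound $\Delta'$ using particle 1, which is independent of the others. The conditional mean of $e^{\Delta'}$ is thus at most
$$e^{\Delta_k}\big(e^{1-(1-2\delta)L}+4e^{3\tau L-cN^\delta}\big)\le e^{\Delta_k-(\beta_++\delta)L}.$$

Let $H_k$ be the mean of $e^{\Delta_k}$ given the data. The two cases give
$$H_{k+1}\le e^{|Y_{k+1}-Y_k|}\big(e^{-(\beta_++\delta)L}H_k+e^{CL}\big),\qquad H_0=1.$$
We have $|Y_j-Y_{j-1}|\le\beta_+L+|\xi_j|+|w_j|+|w_{j-1}|$, with $w_0=0$. So a product of $n$ consecutive factors $e^{|Y_j-Y_{j-1}|}$ has mean at most $C^ne^{n\beta_+L}$. Iterating gives
$$\mathbb EH_t\le e^{CL}\sum_{n\ge0}(Ce^{-\delta L})^n,$$
which proves the first bound.

By (10) and the inequality $e^{|x-X_t|/2}\le e^{|x-Y_t|}+e^{|w_t|}$, we get $\mathbb E(\pi_t^N,e^{|x-X_t|/2})\le e^{CL}$. Jensen's inequality with exponent $2/L$ gives the second bound. ∎

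*Step 2: Convex beams.* On a window that starts at time $t_0$, describe a point $x$ at time $k$ by its lag
$$z=(X_{t_0}-x)/L+\beta_{t_0+1}+\dots+\beta_k,$$
and renumber time from $t_0$. On a window of fixed length, the lags of $X_k$ and $Y_k$ tend to zero in probability, uniformly in $t_0$. We are in the setting of Lemma 1 with $\epsilon=1/L$, $r=1/2$ and
$$q_k(z,z')=\tfrac12(z'-z-\beta_k)^2,\qquad\ell_k(z)=\ell(z)=z^2/(2\tau^2).$$
The zeros of $J_{k+1}$ are the modes at time $k$, shifted by $\beta_{k+1}$. For comparison purposes we also allow other widths $r>0$.

Suppose that $J_k$ is strictly convex, grows quadratically, and has its zero at $\mu_k\ge0$. Then $G_k$ is the interval $\{J_k\le r\}$, and $J_{k+1}$ is again strictly convex with quadratic growth.

Let $u_k=\min G_k$. For $p\ge0$, let $V_k(p)$ minimize $J_k(x)+px$, and let $Z_k(p)$ minimize $I_k(z)+pz$ over $G_k$. Since $V_k$ is continuous and nonincreasing with $V_k(0)\ge0$, there is a unique $z\ge-\tau^2p$ with $z=V_k(p+z/\tau^2)$. Call it $U_k(p)$. Then
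$$u_k=\max_{s>0}\frac1s\Big(\int_0^sV_k-r\Big),\qquad Z_k=\max(u_k,U_k),\qquad V_{k+1}(p)=Z_k(p)+\beta_{k+1}-p.\tag{11}$$
These identities are obtained as follows.

- We have $\int_0^sV_k=\min_x[J_k(x)+sx]\le r+su_k$, with equality when $-s$ is a subgradient of $J_k$ at $u_k$.
- The point $U_k(p)$ satisfies the optimality condition for $J_k(z)+\ell(z)+pz$ on $\mathbb R$. It is at most $\mu_k$, so only the left end of $G_k$ can constrain it.
- For fixed $z$, the minimizer of $q_{k+1}(z,x)+px$ is $x=z+\beta_{k+1}-p$, and the minimum is $pz$ plus a constant.

Also $\mu_{k+1}=Z_k(0)+\beta_{k+1}\ge0$, so (11) can be iterated.

If $V_k$ is a maximum of lines $\alpha-sp$, then $U_k$ is the maximum of the lines $\tau^2(\alpha-sp)/(s+\tau^2)$. Starting from $Z_0\equiv0$ with $r=1/2$, induction therefore recovers Definition 3:
$$Z_k(p)=\max_{0\le i\le k}\big[\lambda_{i,k}-P_{k-i}\,p\big],\qquad Z_k(0)=m_k.\tag{12}$$

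We now regard (11) as a map $Z_{k-1}\mapsto Z_k$. For $B\ge1+\tau^2$, let $\mathcal Z_B$ be the set of nonincreasing, $\tau^2$-Lipschitz functions $Z:[0,\infty)\to[-B,B]$ with $Z(0)\ge0$.

**Lemma 3** *Let $r=1/2$ and $0\le\beta_k\le\beta_+<1$. Then (11) preserves $\mathcal Z_B$, and $Z_k(0)\le\max\{Z_{k-1}(0),\tau^2\beta_+\}$. Two solutions in $\mathcal Z_B$ with the same rates satisfy $\|Z_k-\tilde Z_k\|_\infty\to0$, uniformly in the initial functions and the rates. For fixed $k$, $Z_k$ is continuous, in the supremum norm, in the initial function, the rates and $r$.*

**Proof:** The slopes of $V_k$ lie in $[-1-\tau^2,-1]$. So (11) gives
$$V_k(0)-\sqrt{1+\tau^2}\le u_k\le V_k(0)-1.\tag{13}$$
The defining equation shows that $U_k$ is nonincreasing and that $p+U_k(p)/\tau^2$ is nondecreasing. Since $\gamma_1=\tau^2/(1+\tau^2)$, it also gives
$$0\le U_k(0)\le\gamma_1V_k(0)=\gamma_1Z_{k-1}(0)+(1-\gamma_1)\tau^2\beta_k.$$
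These facts prove the invariance of $\mathcal Z_B$ and the bound on $Z_k(0)$.

Put $\Lambda_k=\sup_p(\tilde Z_k-Z_k)^+$, so that $\tilde V_k\le V_k+\Lambda_{k-1}$. If $\tilde z=\tilde U_k(p)$ exceeds $z=U_k(p)$, then
$$\tilde z\le V_k(p+\tilde z/\tau^2)+\Lambda_{k-1}\le z-(\tilde z-z)/\tau^2+\Lambda_{k-1}.$$
Together with (11), this gives
$$\tilde U_k-U_k\le\gamma_1\Lambda_{k-1},\qquad\tilde u_k-u_k\le\Lambda_{k-1},\qquad\Lambda_k\le\Lambda_{k-1}.\tag{14}$$
The same estimates show that $Z_k$ is 1-Lipschitz in $V_k$, for every $r$. Also $u_k$ is finite and convex in $r>0$, hence continuous. This proves the continuity statement.

Put $\theta=\min\{1,(1-\beta_+)/(2\tau^2)\}$, and call step $k$ *free* if $\tilde U_k(\theta)\ge\tilde u_k$. If step $k$ is not free, then $\tilde Z_k(0)\le\tilde u_k+\tau^2\theta$, and (13) gives
$$\tilde u_{k+1}\le\tilde u_k-(1-\beta_+)/2.$$
Since $|\tilde u_k|\le B$, at most $4B/(1-\beta_+)$ consecutive steps are not free.

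Suppose that step $k$ is free. By (14), $\tilde Z_k-Z_k$ is at most $\gamma_1\Lambda_{k-1}$ on $[0,\theta]$ and at most $\Lambda_{k-1}$ elsewhere. Let $s$ attain the maximum that defines $\tilde u_{k+1}$. Then $\tilde V_{k+1}(s)=\tilde u_{k+1}$ and
$$\tfrac12=\int_0^s\big(\tilde V_{k+1}-\tilde V_{k+1}(s)\big)\ge s^2/2,$$
so $s\le1$. Consequently
$$\tilde u_{k+1}-u_{k+1}\le\frac1s\int_0^s(\tilde Z_k-Z_k)\le\chi\Lambda_{k-1},\qquad\chi=1-(1-\gamma_1)\theta<1.$$
Since $\gamma_1\le\chi$, we get $\Lambda_{k+1}\le\chi\Lambda_{k-1}$. Free steps occur with bounded gaps, so $\Lambda_k$ decays geometrically. Exchanging the two solutions completes the proof. ∎

*Step 3: Comparison.* A cloud that has run for a long time need not give a convex $J_1$. To handle this, consider continuous coercive functions $J,\tilde J$ with minimum $0$ and largest zeros $\mu,\tilde\mu$. Write
$$J\preceq\tilde J\quad\text{if }J-\tilde J\text{ is nondecreasing on }(-\infty,\mu].$$
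In that case $J(x)+\tilde J(\mu)\le\tilde J(x)$ for $x\le\mu$. It follows that $J\le\tilde J$ on $(-\infty,\mu]$ and that $\mu\le\tilde\mu$. If $J$ is strictly convex, it also follows that every zero of $\tilde J$ is at least $\mu$.

**Lemma 4** *Let $J\preceq\tilde J$, with at least one of them strictly convex. Advance $\tilde J$ by one step of (1), with width $\tilde r$ and rate $\beta$. Advance $J$, with the same rate, in one of two ways:*

*(a) if $\mu\ge0$, by (1) with a width $r>\tilde r$;*

*(b) if $\mu\le0$ and $J$ is a parabola, by (1) with $G=\mathbb R$ and $I=J$.*

*Then the resulting functions satisfy $J_+\preceq\tilde J_+$.*

**Proof:** Let $m$ be the largest zero of $I$. In case (b), $m=\mu$. In case (a), $m\le\mu$, because $\ell$ is increasing beyond $\mu$. The largest zero of $J_+$ is $m+\beta$. For $x<x'\le m+\beta$ we must show that
$$J_+(x)+\tilde J_+(x')\le J_+(x')+\tilde J_+(x).\tag{15}$$
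Let $z$ attain the minimum that defines $J_+(x')$, and let $\tilde z$ attain the one that defines $\tilde J_+(x)$. We have $z\le m\le\mu$, since $m$ would be a strictly better choice than any $z>m$.

Suppose first that $z\le\tilde z$. Use $z$ to bound $J_+(x)$ and $\tilde z$ to bound $\tilde J_+(x')$. The resulting sum equals the right side of (15) minus $(x'-x)(\tilde z-z)$, so (15) holds.

Suppose now that $\tilde z<z$. We check that both points belong to both sets $G$ and $\tilde G$. Since $J(\tilde z)\le\tilde J(\tilde z)\le\tilde r$, we have $\tilde z\in G$.

Next, $\tilde J(z)<\tilde J(\tilde z)$. If $\tilde J$ is strictly convex, this follows from $\tilde z<z\le\mu\le\tilde\mu$. If $J$ is strictly convex, it follows from
$$\tilde J(z)-\tilde J(\tilde z)\le J(z)-J(\tilde z)<0.$$
Thus $\tilde J(z)<\tilde r$, and $z\in\tilde G$.

The relation $J\preceq\tilde J$ now gives $I(\tilde z)+\tilde I(z)\le I(z)+\tilde I(\tilde z)$. In case (a) the terms in $\ell$ cancel, and in case (b) we use $\ell(z)\le\ell(\tilde z)$. Using $\tilde z$ to bound $J_+(x)$ and $z$ to bound $\tilde J_+(x')$ proves (15). ∎

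**Lemma 5** *Given $R>0$, there are $n$, $B$ and functions $Z_n^\pm\in\mathcal Z_B$ with the following property. Take rates in $[\beta_-,\beta_+]$, and any beam of width $1/2$ that arises in Lemma 1 from initial laws on $[-R,R]$. Its modes at each time $k\ge n$ lie in $[Z_k^-(0),Z_k^+(0)]$, where $Z_k^\pm$ evolve by (11) with $r=1/2$.*

**Proof:** Denote the given beam by $\hat J_k$. Before passing to the limit, the derivative of $\hat J_1^\epsilon$ at $x$ is $x-\beta_1$ minus a weighted mean of points of $[-R,R]$. Hence the zeros of $\hat J_1$ have modulus at most $R+1$. Also $\frac12(x-\mu)^2\preceq\hat J_1$ for every $\mu\le-R$.

Choose $n\ge2$ with $(n-1)\beta_-\ge R$, and take $\mu=-(\beta_2+\dots+\beta_n)$. Applying Lemma 4(b) $n-1$ times gives
$$x^2/(2n)\preceq\hat J_n.\tag{16}$$

A mode $z$ at time $k$ satisfies $\ell(z)\le\ell(\hat\mu_k)$, where $\hat\mu_k$ is the largest zero of $\hat J_k$. By induction, $|\hat\mu_n|\le R+n$.

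By (1), the function $\hat J_n(x)-\frac12(x-\hat\mu_n)^2$ is concave and nonpositive, and it vanishes at $\hat\mu_n$. It is therefore nondecreasing to the left of $\hat\mu_n$. Since $\hat\mu_n\le R+n$, this gives
$$\hat J_n\preceq\tfrac12(x-R-n)^2.\tag{17}$$

At time $n$, start a beam of width $r'>1/2$ from the parabola in (16), and a beam of width $r''<1/2$ from the parabola in (17). Both are strictly convex, with nonnegative zeros.

By Lemma 4(a), the first stays $\preceq\hat J_k$ for all $k\ge n$. In particular, $\hat\mu_k\ge0$. Lemma 4(a) then also shows that $\hat J_k$ stays $\preceq$ the second. So the modes of the given beam lie between the modes of the two convex beams.

Let $r',r''\to1/2$ and use the continuity in Lemma 3. The resulting $Z_n^\pm$ depend only on $n$, $R$ and $\tau$, and they belong to $\mathcal Z_B$ for large $B$. ∎

*Step 4: Conclusion.* By Lemma 2, with probability tending to one uniformly in $t_0$, we have $\Delta_{t_0}\le(C+1)L$ and $|w_{t_0}|\le L$. Then (9), with $s=2\tau L$, shows that $\pi_{t_0}^N$ gives mass at most $N^{-3}$ to lags outside a fixed interval $[-R,R]$. Conditioning $\pi_{t_0}^N$ on this interval changes the law of all later particles by $O(N^{-2})$ in total variation.

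Take $n$ and $B$ from Lemma 5, and fix $\delta>0$. By Lemma 3, choose $T>n$ so that any two solutions in $\mathcal Z_B$ are within $\delta$ after $T-n$ steps.

For $t\ge t_c+T$, use the window that starts at $t_0=t-T$. The solution (12) always lies in $\mathcal Z_B$. Hence $Z_T^-(0)$ and $Z_T^+(0)$, computed with the rates of this window, are both within $\delta$ of $m_t$.

Consider any sequence of such times and rates with $N\to\infty$. Pass to a subsequence along which the rates in the window converge, and condition on the data and the initial cloud. Lemmas 1 and 5, with continuity in the rates, give
$$\pi_t^N\big\{|(X_t-x)/L-m_t|>2\delta\big\}\to0\quad\text{in probability}.$$
Lemma 2 supplies uniform integrability. So the supremum of the left side of (3), over $t\ge t_c+T$ and all admissible $t_c$ and rates, has upper limit at most $2\delta$ as $N\to\infty$. This proves (3).

If $t_c=0$ and $t<T$, apply Lemma 1 from time $0$. The beam is then convex and unique, and its mode is $m_t$ by (12). This gives uniformity over all $t\ge1$.

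The two exact filters are Gaussian with variance $P_t$, and they use the same gains. The mean of $\pi_t^b$ exceeds that of $\pi_t^{b,a}$ by exactly $L\lambda_{0,t}$. Also $\mathbb E(\pi_t^b,(X_t-x)^2)=2P_t\le2\tau^2$. This proves the claims about them.

Definition 3 uses only suprema, nonnegative linear combinations and added constants. Hence $m_t$ is nondecreasing and convex in the rates. The bound $m_t\le\tau^2\beta_+$ follows from Lemma 3. ∎

**Proof of Corollary 3:** Let $\beta<1$. Apply Lemma 3 and (14) to the solution (12) and its time shifts. This shows that $(u_k)$ is a Cauchy sequence; call its limit $u$.

Induction gives $\lambda_{k-j,k}=\gamma_ju_{k-j}+\beta P_j$. Since $\gamma_j\to0$ and $(u_k)$ is bounded,
$$m_k\to\sup_j(\gamma_ju+\beta P_j),\qquad V_k(p)\to\sup_j\big[\gamma_ju+(P_j+1)(\beta-p)\big].$$
The Kalman recursion gives $P-P_j=(1-K)(1-K_j)(P-P_{j-1})$. Hence $P-P_j=P(1-K)^j\gamma_j$, which yields (4). Also $\lambda_{0,t}=\beta P_t\to\beta P$.

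The definition of $u_k$ is equivalent to $\int_0^\infty(V_k-u_k)^+dp=1/2$. The integrands are uniformly bounded and supported in $[0,1]$. Dominated convergence, with $v=\beta-p$, gives $\Theta(u)=1/2$.

The function $\Theta$ is convex and nonincreasing. Since $P_j\le\tau^2(1-\gamma_j)$, it equals $\beta^2/2<1/2$ on $[\beta\tau^2,\infty)$. It is therefore strictly decreasing wherever it exceeds $\beta^2/2$, and the root is unique.

We have $\Theta(0)=(P+1)\beta^2/2=\beta^2/(2K)$. So $u>0$ exactly when $\beta^2>K$. The supremum in (4) is zero for $u\le0$ and positive for $u>0$. This proves (i) and the first claim of (ii).

For $0<u<\beta\tau^2$, keeping only $j=0,1$ in $\Theta$ gives
$$1\ge\beta^2+P_1(\beta-u/\tau^2)^2.$$
Thus $u\to\tau^2$ as $\beta\uparrow1$. Since $u\le F(\beta)\le\beta\tau^2$, we get $F(\beta)\to\tau^2=P/K$.

For (iii), the rightmost particle advances at each step by at most the maximum of $N$ standard normal variables. This maximum has mean at most $L$, whereas $\mathbb EX_t=\beta Lt$. ∎

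**Proof of (5):** With $z=(X_t-x)/L$,
$$\frac1{L^2}\Big(\pi_t^b-\pi_t^N,\frac{x^2}{2t}\Big)=\frac{X_t}{tL}\,(\pi_t^N-\pi_t^b,z)-\frac1{2t}\,(\pi_t^N-\pi_t^b,z^2).$$
The first term tends to $\beta F(\beta)$ in probability, by Theorem 3 and Corollary 3. The second is $O(1/t)$ in mean, by Lemma 2. Since $L^2=2\log N$, this proves (5). ∎
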